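\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fe}{\mathrm{f}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Periodic Tubes without Configuration Constraints:\\
Arbitrary Periods and Undecidability with Three States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Configuration-constrained tube MPC fixes both the facet normals and the vertex configuration of its cross-sections. For a time-invariant uncertainty model with compact convex constraints, averaging then turns any feasible periodic tube into a robust control invariant (RCI) polytope with the same normals. This paper asks whether such a polytope must still exist when the configuration may change along the tube. We show that the answer is positive for all polytopic linear difference inclusions if and only if the facet matrix is monotypic, which is always the case in the plane. We then consider the stable plant $x^+=ax+u+w$ in $\R^3$, for any fixed rational $a\in(0,1)$. With suitably constructed normals and polytopic state, input, and disturbance sets, its tubes reproduce the solutions of any bounded rational mixed-integer linear recurrence, together with their periods. Hence, the least feasible period can be any positive integer, and a feasible tube with the given normals can exist although no periodic one does. With the normals and the three polytopes as input, the existence of an RCI polytope with these normals is NP-complete, and that of a periodic tube with these normals is undecidable. An example with eight normals and one input illustrates the gap between periodic and stationary operation.
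\end{abstract}

\section{Introduction}\label{sec:intro}
Tube-based Model Predictive Control (MPC) enforces constraints under uncertainty by optimizing over sequences of sets that enclose all possible trajectories~\cite{Langson}. These sets are commonly polytopes $\{x\mid Fx\le y\}$ with a fixed facet matrix $F$ and variable offsets $y$~\cite{Elastic,Survey}. Configuration-constrained tubes~\cite{CCTMPC} also restrict $y$ to a cone on which the vertices are linear in $y$. The joint design of the tube and of its vertex inputs is then convex.

Badalamenti et al.~\cite{Source} use this parameterization to optimize and track Periodic Forward Invariant Tubes (PFITs). Their period is supplied by the economic cost. It has no effect on feasibility, because the average of a feasible PFIT over one period is a feasible Robust Control Invariant (RCI) polytope. Elsewhere, periodic invariance is used precisely because it is weaker than invariance, so that larger or simpler sets can be employed~\cite{Lee,Scialanga}. The two viewpoints suggest a question. If the facet matrix is kept but the configuration may vary from step to step, can feasibility alone require a period, and if so, which periods can it require?

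To our knowledge, this question has not been studied. The closest work is that of Houska, M\"uller, and Villanueva~\cite{Universal}. They point out that the offsets of RCI polytopes form a nonconvex set in general, and they restore convexity by adding rows to $F$. No rows are needed if $F$ is monotypic, a notion from~\cite{MSS}. Regarding complexity, Villanueva and Houska~\cite{coNP} prove that verifying control invariance of a given polytope is coNP-complete. That result needs a growing state dimension, since in fixed dimension the vertex test of~\cite{Gutman} takes polynomial time. Monniaux~\cite{Monniaux} proves that the existence of polyhedral invariants is undecidable for guarded linear programs with six variables. That result needs an unbounded number of facets, since the problem is decidable for a fixed facet matrix.

\subsubsection*{Contribution}
We first characterize the facet matrices for which the period never affects feasibility: they are exactly the monotypic ones (Theorem~\ref{thm:mono}). We then show that, for the plant $x^+=ax+u+w$ with three states and rational $a\in(0,1)$, the facet matrix and the polytopic constraint and disturbance sets can be chosen so that the feasible tubes simulate any bounded rational mixed-integer linear recurrence, step by step (Theorem~\ref{thm:universal}). Every positive integer occurs as the least feasible period, even on an open set of data, and some rational data admit only aperiodic tubes (Corollary~\ref{cor:periods}). Feasibility is NP-complete for a fixed period, NEXP-complete for a period written in binary, and undecidable for a free period (Theorem~\ref{thm:complexity}).

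In contrast to~\cite{coNP,Monniaux}, these bounds hold in dimension three, with prescribed normals, and for a single linear plant without guards. Three is the least dimension in which the period can matter. The difficulty is caused by the facet matrix alone: for this plant, feasibility reduces to linear programming both when the configuration is fixed and when the cross-sections are arbitrary sets.

Several classical tools enter the proofs: the lifting of planar points to a paraboloid~\cite{ES}, the mixed-integer modeling of disjunctions~\cite{BM}, the encoding of stacks by real numbers~\cite{SS}, its combination with Hooper's theorem~\cite{Hooper,BBKT}, and Kari's aperiodic multiplication map~\cite{Kari}. The new ingredient is a geometric construction in which a cross-section and its erosion by the disturbance set have transversal normal fans, whose crossings carry information between time steps.

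Section~\ref{sec:problem} states the problem, and Section~\ref{sec:mono} gives the characterization of facet matrices. Section~\ref{sec:main} contains the construction and its consequences. Section~\ref{sec:example} presents a small example, and Section~\ref{sec:conclusions} concludes.

\subsubsection*{Notation}
We write $e_i$ for the $i$-th unit vector, $F_k$ for the $k$-th row of $F$, $\mathbb B$ for the Euclidean unit ball, and $\operatorname{convh}$ for the convex hull. The Minkowski sum is $\oplus$, and $X\ominus W=\{z\mid z+W\subseteq X\}$. Limits of compact sets refer to the Hausdorff metric. In complexity statements, polytopes are given by rational inequalities.

\section{Problem Formulation}\label{sec:problem}
This section defines tubes with a prescribed facet matrix and records two situations in which their period is irrelevant.

\subsection{Uncertain System Model}
As in~\cite{Source}, the system is a polytopic linear difference inclusion (LDI)
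\begin{equation}\label{eq:ldi}
x^+\in\{Ax+Bu+w\mid (A,B)\in\Delta,\ w\in\cW\},\qquad
\Delta=\operatorname{convh}\{(A_1,B_1),\dots,(A_m,B_m)\},
\end{equation}
with constraints $x\in\cX\subset\R^{n_x}$ and $u\in\cU\subset\R^{n_u}$. Throughout, $\cX$, $\cU$, and $\cW$ are nonempty, compact, and convex. We call $(\Delta,\cX,\cU,\cW)$ the \emph{data}. We write $X^+\in\cF(X)$ if every $x\in X$ has an input $u\in\cU$ for which the right-hand side of~\eqref{eq:ldi} is contained in $X^+$.

\subsection{Tubes with a Prescribed Facet Matrix}
A \emph{facet matrix} $F\in\R^{\fe\times n_x}$ has nonzero rows, no two of them positively proportional, and is such that $Fx\le0$ implies $x=0$. An \emph{$F$-polytope} is a nonempty set $X(y)=\{x\mid Fx\le y\}$. Each has a unique \emph{tight} parameter, for which $y_k=\max_{x\in X(y)}F_kx$ for all $k$. The tight parameters form a convex cone $\cT$. This cone has interior points: with normalized rows and $y$ close to $(1,\dots,1)$, each point $y_kF_k^\top$ lies in $X(y)$.

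\begin{definition}
An \emph{$F$-tube} is a sequence $(X_t)_{t\in\Z}$ of $F$-polytopes with $X_t\subseteq\cX$ and $X_{t+1}\in\cF(X_t)$ for all $t$. It is \emph{$T$-periodic} if $X_{t+T}=X_t$ for all $t$.
\end{definition}

Periodic $F$-tubes are the feasible PFITs of~\cite{Source} without the configuration constraint. For $T=1$ they are the RCI $F$-polytopes in $\cX$.

\begin{lemma}\label{lem:compact}
Every bounded sequence of $F$-polytopes has a subsequence converging to an $F$-polytope. The relations $X\subseteq\cX$ and $X^+\in\cF(X)$ are preserved under limits of $X$, $X^+$, and the data.
\end{lemma}
\begin{proof}
The tight parameters are bounded. By Hoffman's bound~\cite{Hoffman}, $y\mapsto X(y)$ is Lipschitz on the closed cone where $X(y)\neq\emptyset$, which gives the first claim. Inclusions pass to limits. Finally, approximate a point of the limit set $X$ by points of the approximating sets, and take an accumulation point of their inputs.
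\end{proof}

In particular, a tube indexed by $t\ge0$ yields one indexed by $\Z$ as a limit of its shifts. The choice of time axis therefore does not affect any existence question.

\subsection{Fixed Configurations and Arbitrary Shapes}
The \emph{configuration cone} of $\bar y\in\cT$ consists of all $y\in\cT$ such that any inequalities that are active together at a point of $X(\bar y)$ are also active together at a point of $X(y)$. On this convex cone, $X(y)=\operatorname{convh}\{V_jy\}$ for fixed matrices $V_j$, and $X(y+y')=X(y)\oplus X(y')$; see~\cite[Thm.~2]{CCTMPC} and~\cite[Lemma~1]{Universal}. The matrix $F$ is \emph{monotypic} if $\cT$ itself is a configuration cone. This holds for simplices, for boxes, and whenever $n_x\le2$~\cite[Prop.~1]{Universal}. The following is the usual averaging argument for convex problems.

\begin{proposition}\label{prop:average}
If the tight parameters of an $F$-tube lie in one configuration cone, then a $1$-periodic $F$-tube exists.
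\end{proposition}
\begin{proof}
The sets $\bar X_N=\frac1N(X_0\oplus\dots\oplus X_{N-1})$ and $\bar X_N^+=\frac1N(X_1\oplus\dots\oplus X_N)$ are $F$-polytopes in $\cX$ at distance $O(1/N)$. Averaging the inputs gives $\bar X_N^+\in\cF(\bar X_N)$. Apply Lemma~\ref{lem:compact}.
\end{proof}

For polytopic data, the search for an RCI polytope in a given configuration cone is a linear program~\cite{CCTMPC}. At the other extreme, one may allow arbitrary cross-sections. This is also easy for the plant on which most of the paper rests,
\begin{equation}\label{eq:plant}
x^+=ax+u+w,\qquad x,u,w\in\R^3,
\end{equation}
where $a\in(0,1)$ is rational and fixed from now on.

\begin{proposition}\label{prop:free}
Let $Z=\cX\ominus\cW$. For~\eqref{eq:plant}, nonempty sets $X_t\subseteq\cX$ with $X_{t+1}\in\cF(X_t)$ exist if and only if
\begin{equation}\label{eq:free}
a\cW\subseteq(1-a)Z\oplus(-\cU).
\end{equation}
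In that case, $Z\oplus\cW$ is an RCI set in $\cX$.
\end{proposition}
\begin{proof}
Follow such a sequence of sets under a constant disturbance $w$. The points $z_t=ax_t+u_t$ lie in $Z$ and satisfy $z_{t+1}=az_t+aw+u_{t+1}$. Averaging over time gives~\eqref{eq:free}. Conversely, given $x=z+w\in Z\oplus\cW$, choose $u\in\cU$ and $z'\in Z$ with $aw+u=(1-a)z'$. Then $ax+u=az+(1-a)z'\in Z$.
\end{proof}

For polytopic data, \eqref{eq:free} amounts to one linear program per vertex of $\cW$.

\paragraph*{Problem Statement}
Consider the intermediate case, in which $F$ is fixed and the configuration is free. Determine (i) for which $F$ the existence of an $F$-tube always implies that of a $1$-periodic one, (ii) which periods can be necessary otherwise, and (iii) whether the existence of a periodic $F$-tube can be decided.

\section{Facet Matrices for Which the Period Matters}\label{sec:mono}
We begin with (i), and show that Proposition~\ref{prop:average} accounts for all positive cases.

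\begin{theorem}\label{thm:mono}
For a facet matrix $F$, the following are equivalent.
\begin{enumerate}
\item $F$ is monotypic.
\item For all data, with any $m$ and $n_u$, the existence of an $F$-tube implies that of a $1$-periodic $F$-tube.
\item For all polytopic data, with any $m$ and $n_u$, the existence of a $2$-periodic $F$-tube implies that of a $1$-periodic $F$-tube.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:average} gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. We assume that $F$ is not monotypic and refute Statement~3 in three parts.

\smallskip\noindent\textit{\textbf{Part 1:} a kink of the support function.}
Let $h_c(y)=\max_{x\in X(y)}c^\top x$. We claim that some $h_c$ is not linear on $\cT$. The inequalities in an index set $I$ are active together in $X(y)$ exactly when the nonnegative function $\sum_{k\in I}y_k-h_c(y)$, with $c=\sum_{k\in I}F_k^\top$, vanishes. If this function is linear on $\cT$ and vanishes at an interior point, then it vanishes on $\cT$. Linearity of all $h_c$ would thus make $\cT$ the configuration cone of any of its interior points, which proves the claim.

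Fix such a $c$. By duality, $h_c(y)$ is the minimum of $\lambda^\top y$ over the vertices of $\{\lambda\ge0\mid F^\top\lambda=c\}$. Hence, at least two vertices are optimal at some interior point $y$ of $\cT$. The optimal face is bounded, because $X(y)$ has interior points. Moving $y$ slightly in a direction that exposes an edge of this face gives an interior point $y^*$ at which exactly two vertices $\lambda,\lambda'$ are optimal. The support of a vertex indexes linearly independent rows, so neither support contains the other. Choose $i,j$ with $\lambda_i>0=\lambda'_i$ and $\lambda'_j>0=\lambda_j$. For a small $\epsilon>0$, all parameters within distance $2\epsilon$ of $y^*$ are tight, and
\begin{equation}\label{eq:kink}
h_c(y^*+\xi_ie_i+\xi_je_j)=h_c(y^*)+\min\{\lambda_i\xi_i,\lambda_j'\xi_j\},\qquad \xi_i,\xi_j\in[0,\epsilon].
\end{equation}

\smallskip\noindent\textit{\textbf{Part 2:} two cross-sections.}
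Put $Y=X(y^*)$, $Y_i=X(y^*+\epsilon e_i)$, and $Y_j=X(y^*+\epsilon e_j)$. By~\eqref{eq:kink}, these sets lie in
\[
\cX=\{x\in X(y^*+\epsilon e_i+\epsilon e_j)\mid c^\top x\le h_c(y^*)\},
\]
and there is a point $\hat x\in X(y^*+\epsilon e_i+\epsilon e_j)$ outside $\cX$. As $\hat x\notin Y_i\cup Y_j$, we have $F_i\hat x>y_i^*$ and $F_j\hat x>y_j^*$. Since $y^*-\epsilon e_j$ is tight, some $x'\in Y$ has $F_ix'=y_i^*$ and $F_jx'<y_j^*$. The point $x\in[x',\hat x]$ with $F_jx=y_j^*$ lies in $Y_i$ and has $F_ix>y_i^*$. The same holds with $i$ and $j$ exchanged. Thus $F_i+F_j\ne0$ and, for a small $\epsilon'>0$, both $Y_i$ and $Y_j$ meet the hyperplane $(F_i+F_j)x=y_i^*+y_j^*+\epsilon'$.

\smallskip\noindent\textit{\textbf{Part 3:} the LDI.}
Consider the following conditions on convex sets $X,X^+\subseteq\cX$:
\begin{subequations}\label{eq:probes}
\begin{gather}
y_k^*\in F_kX^+\ \text{ for all }k,\qquad y_i^*+y_j^*+\epsilon'\in(F_i+F_j)X^+,\label{eq:probes1}\\
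y_j^*+g(F_ix-y_i^*)\in F_jX^+,\qquad y_i^*+g(F_jx-y_j^*)\in F_iX^+\qquad\text{for all }x\in X.\label{eq:probes2}
\end{gather}
\end{subequations}
Each has the form $p^\top x+\gamma\in q^\top X^+$ for all $x\in X$, with $q\neq0$. To each we assign one vertex of $\Delta$ and a separate block $u'\in\R^{n_x}$ of inputs. The vertex acts by $x^+=qp^\top x/\norm{q}_2^2+u'$, and the block is restricted to $q^\top u'=\gamma$ within a large box. Let $\cW=\{0\}$. The blocks are independent and $X^+$ is convex, so $X^+\in\cF(X)$ is equivalent to~\eqref{eq:probes}.

For $k\in\{i,j\}$, the interval $F_kY$ has positive length and upper end $y_k^*$, while $F_kY_k$ has upper end $y_k^*+\epsilon$. Together with Part~2, this shows that $(Y_i,Y_j)$ and $(Y_j,Y_i)$ satisfy~\eqref{eq:probes} for a small $g\in(0,1]$. Hence, a $2$-periodic $F$-tube exists.

Suppose that $X(y)\subseteq\cX$ is RCI, with $y$ tight. By~\eqref{eq:probes1} and the definition of $\cX$, we have $y=y^*+\xi_ie_i+\xi_je_j$ with $\xi_i,\xi_j\in[0,\epsilon]$ and $\xi_i+\xi_j\ge\epsilon'$. By~\eqref{eq:probes2}, $\xi_j\ge g\xi_i$ and $\xi_i\ge g\xi_j$, so both numbers are positive. Then~\eqref{eq:kink} contradicts $X(y)\subseteq\cX$.
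\end{proof}

\begin{remark}
The freedom in the inputs is essential. Suppose that a periodic $F$-tube is generated by one linear feedback that stabilizes some $(A,B)\in\Delta$. All its cross-sections contain the equilibrium of that closed loop under a constant disturbance, and their intersection is an invariant $F$-polytope.
\end{remark}

\section{Tubes of a Three-State Plant}\label{sec:main}
The LDI in Theorem~\ref{thm:mono} is tailored to $F$. We now fix the dynamics~\eqref{eq:plant} and address (ii) and (iii). A \emph{recurrence} is a system
\begin{equation}\label{eq:rec}
G_0\eta(t)+G_1\eta(t+1)\le\bar g,\qquad \eta(t)\in\cB,\qquad \eta_i(t)\in\{0,1\}\ \ (i\in I),\qquad t\in\Z,
\end{equation}
with rational $G_0,G_1,\bar g$ and a nonempty box $\cB=\prod_i[\underline\eta_i,\overline\eta_i]\subseteq[0,1]^n$.

\begin{theorem}\label{thm:universal}
From $(G_0,G_1,\bar g,I)$ one can compute, in polynomial time, a rational facet matrix $F\in\R^{\fe\times3}$, rational polytopes $\cU$ and $\cW$, a polytope $\cX$ depending on $\cB$, and an affine map $\pi:\R^\fe\to\R^n$, such that the following hold for~\eqref{eq:plant} and every $\cB$.
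\begin{enumerate}
\item The origin is interior to $\cX$, $\cU$, and $\cW$. The description of $\cX$ is rational and independent of $\cB$, except that each of the numbers $\overline\eta_i$ and $-\underline\eta_i$ is added to one offset.
\item If $y(t)$ are the tight parameters of an $F$-tube, then $\eta(t)=\pi(y(t))$ solves~\eqref{eq:rec}.
\item Every solution of~\eqref{eq:rec} arises in this way, and every $T$-periodic solution arises from a $T$-periodic $F$-tube.
\end{enumerate}
\end{theorem}

The proof passes through planar diagrams, called layouts. Section~\ref{sec:design} realizes any layout by tubes, and Section~\ref{sec:wiring} realizes any recurrence by a layout.

\subsection{Layouts and signals}
Let $S\subset\mathbb Q^2$ be a finite set of \emph{sites}. A \emph{cell} is a box $\sigma=[\alpha_1,\beta_1]\times[\alpha_2,\beta_2]$, possibly a segment or a point, whose corners are sites. It is \emph{row-clear} if every site $s$ other than its corners satisfies
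\[
s_2\notin[\alpha_2,\beta_2],\qquad\text{or}\qquad s_2\in\{\alpha_2,\beta_2\}\ \text{ and }\ s_1\notin[\alpha_1,\beta_1].
\]
It is \emph{column-clear} if the same holds with the two coordinates exchanged. Thus, a horizontal segment is row-clear if it contains no further site, and column-clear if no site has an abscissa strictly between those of its ends. For $c\in\sigma$ and $\xi\in\R^S$, define
\[
\Lambda_{\sigma,c}(\xi)=\min\Big\{\sum_s\lambda_s\xi_s\ \Big|\ \lambda\ge0,\ \sum_s\lambda_s=1,\ \sum_s\lambda_ss=c\Big\},
\]
where the sums run over the corners of $\sigma$. On a segment, this is linear interpolation.

\begin{definition}
A \emph{layout} consists of sites $S$, \emph{caps} $\kappa\in\R^S$, and finitely many rational tests and gates.
\begin{itemize}
\item A \emph{test} $(\sigma,c)$ has a row-clear cell $\sigma$ and a point $c\in\sigma$.
\item A \emph{gate} $(\sigma,\tau,c,\gamma)$ has a row-clear horizontal segment $\sigma$, a column-clear cell $\tau$, a point $c\in\sigma\cap\tau$ that is not an end of $\sigma$, and a number $\gamma$.
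\end{itemize}
The midpoints of the segments $\sigma$ of different gates must have different abscissas. A \emph{signal} is a bounded sequence $\xi:\Z\to\R^S$ such that, for all $t$, all tests, and all gates, respectively,
\begin{equation}\label{eq:signal}
\xi(t)\le\kappa,\qquad \Lambda_{\sigma,c}(\xi(t))\le0,\qquad
a\Lambda_{\sigma,c}(\xi(t))+\gamma\le\Lambda_{\tau,c}(\xi(t+1)).
\end{equation}
\end{definition}

\subsection{Design of the constraint sets}\label{sec:design}
Translating and scaling the plane does not change the signals, so we assume $S\subset\Z^2\setminus\{0\}$. Let $L$ be an integer that exceeds $1/a$, the absolute values of all coordinates of sites, all $|\kappa_s|$ and $|\gamma|$, and, for each gate, the reciprocals of the two weights of $c$ in $\sigma$. Add the four corners of $\Omega=[-L,L]^2$ as sites with cap $0$. Clear cells remain clear, and signals extend by zero.

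We identify $x\in\R^3$ with the affine function $x[s]=x_1s_1+x_2s_2+x_3$. Let $F$ have the rows $(s_1,s_2,1)$, $s\in S$, and $(0,0,-1)$. Writing the last offset separately,
\[
X(y,f)=\{x\mid x[s]\le y_s\ \text{ for all }s\in S,\quad x[0]\ge-f\}.
\]
Since $Fx\le0$ implies $L(|x_1|+|x_2|)+x_3\le0\le x_3$, this is a facet matrix. Set
\[
K=200L^4,\qquad H=4L^2K^2,\qquad P(s)=K^3s_1^2+K^4s_2^2,\qquad Q(s)=K^2s_1^2+Ks_2^2.
\]
We also regard $P$ and $Q$ as vectors in $\R^S$. On $S$, they satisfy
\begin{equation}\label{eq:sizes}
K^3\le P\le 2L^2K^4\le K^5,\qquad L\le Q\le H-L.
\end{equation}
The data are
\begin{equation}\label{eq:data}
\begin{aligned}
\cW&=X(P-Q,\,K^5),\\
\cX&=\{x\in X(P+\kappa,\,K^5+H)\mid x[c]\le\Lambda_{\sigma,c}(P)\ \text{ for all tests}\},\\
\cU&=\{u\mid\norm{u}_\infty\le K^6,\ \ u[c]\ge\Lambda_{\tau,c}(Q)-a\Lambda_{\sigma,c}(P)+\gamma\ \text{ for all gates}\}.
\end{aligned}
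\end{equation}
By~\eqref{eq:sizes} and $H<aK^3$, the origin satisfies all these inequalities strictly.

The idea is as follows. A cross-section will have offsets $P+\xi$, and its erosion by $\cW$ will have offsets $Q+\xi$. Because $P$ is much steeper vertically, the support function of the cross-section interpolates $\xi$ along rows. Because $Q$ is much steeper horizontally, that of the erosion interpolates $\xi$ along columns. The facets of $\cU$ compare the two at consecutive times.

\begin{lemma}\label{lem:local}
Let $\sigma$ be a cell, $c\in\sigma$, and $\Lambda=\Lambda_{\sigma,c}$.
\begin{enumerate}
\item If $\sigma$ is row-clear, $\norm{\xi}_\infty\le4H$, and $f\ge K^5-H$, then the maximum of $x[c]$ over $X(P+\xi,f)$ is $\Lambda(P)+\Lambda(\xi)$.
\item For all $\xi$ and $f$, every $z\in X(Q+\xi,f)$ satisfies $z[c]\le\Lambda(Q)+\Lambda(\xi)$. If $\sigma$ is column-clear and $\norm{\xi}_\infty\le L$, then equality holds for some $z\in X(Q+\xi,H)$ with $|z[\cdot]|\le H$ on $\Omega$.
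\end{enumerate}
\end{lemma}
\begin{proof}
Put $\phi_k(s)=(s_k-\alpha_k)(s_k-\beta_k)$ for $k=1,2$. The functions
\[
x_P=P-K^3\phi_1-K^4\phi_2,\qquad x_Q=Q-K^2\phi_1-K\phi_2
\]
are affine and agree with $P$ and $Q$ at the corners of $\sigma$. Hence, $\Lambda(P)=x_P[c]$ and $\Lambda(P+\xi)=\Lambda(P)+\Lambda(\xi)$, and likewise for $Q$. Convex combinations of the corner inequalities give both upper bounds.

Let $M=\norm{\xi}_\infty$. By linear programming duality, there is an affine function $\delta$ with $\delta\le\xi$ at the corners and $\delta[c]=\Lambda(\xi)$. For a rectangle, we take an optimal vertex, which agrees with $\xi$ at three corners. For a segment or a point, we take the interpolant that is constant in the remaining coordinates. The corners are integral, so both slopes of $\delta$ are at most $2M$ in absolute value. Thus $|\delta|\le9LM$ on $\Omega$, and $\delta[s]-\xi_s\le10LM$ on $S$.

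On $S$ we have $\phi_k\ge-L^2$, and $\phi_k\ge1$ wherever $s_k\notin[\alpha_k,\beta_k]$. If $\sigma$ is row-clear, this gives $P-x_P\ge\min\{K^4-L^2K^3,K^3\}=K^3$ at all sites other than the corners. In Statement~1, $10LM\le160L^3K^2\le K^3$, so $x=x_P+\delta$ satisfies $x\le P+\xi$ on $S$. Moreover,
\[
|x[0]|\le L^2(K^4+K^3)+K^3\le K^5-H.
\]
Therefore $x$ is feasible, and it attains the bound.

If $\sigma$ is column-clear, then similarly $Q-x_Q\ge K\ge10L^2$ at all other sites. For $M\le L$, the function $z=x_Q+\delta$ thus satisfies $z\le Q+\xi$ on $S$ and attains the bound. On $\Omega$, we have $|z|\le3L^2(K^2+K)+9L^2\le H$.
\end{proof}

\begin{proposition}\label{prop:realize}
For the plant~\eqref{eq:plant} with the data~\eqref{eq:data}, the following hold.
\begin{enumerate}
\item If $(y(t),f(t))$ are the tight parameters of an $F$-tube, then $\xi(t)=y(t)-P$ is a signal.
\item If $\xi$ is a signal with $\norm{\xi(t)}_\infty\le L$ for all $t$, then $(P+\xi(t),K^5+H)$ are the tight parameters of an $F$-tube.
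\end{enumerate}
\end{proposition}
\begin{proof}
The tangent of the convex quadratic $P-Q$ at a site $s$ has the value $-(P-Q)(s)\ge-K^5$ at the origin, so it belongs to $\cW$. So does the constant function $-K^5$. The parameter of $\cW$ is therefore tight, and
\begin{equation}\label{eq:erosion}
X(P+\xi,f)\ominus\cW=X(Q+\xi,f-K^5).
\end{equation}
Write $X_t$ for the cross-sections and $Z_t=X_t\ominus\cW$. Then $X_{t+1}\in\cF(X_t)$ means that every $x\in X_t$ has some $z\in Z_{t+1}$ with $z-ax\in\cU$.

\smallskip\noindent\textit{\textbf{Statement 1.}}
Tightness and $X_t\subseteq\cX$ give $\xi(t)\le\kappa$ and $f(t)\le K^5+H$. Since $X_{t-1}\ne\emptyset$, there is some $z\in Z_t$. By~\eqref{eq:sizes} and~\eqref{eq:erosion}, $z[0]\ge-H$, and $z\le H$ at the corners of $\Omega$, hence on $\Omega$. It follows that $z[s]=2z[0]-z[-s]\ge-3H$ on $S$, and thus
\[
\xi_s(t)\ge z[s]-Q(s)\ge-4H,\qquad f(t)\ge K^5-z[0]\ge K^5-H.
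\]
So $\xi$ is bounded, and Lemma~\ref{lem:local}.1 applies to $X_t$. Together with $X_t\subseteq\cX$, it yields the test inequalities.

For a gate, take $x\in X_t$ with $x[c]=\Lambda_{\sigma,c}(P)+\Lambda_{\sigma,c}(\xi(t))$, and $z\in Z_{t+1}$ with $z-ax\in\cU$. By~\eqref{eq:data} and Lemma~\ref{lem:local}.2,
\[
a\Lambda_{\sigma,c}(\xi(t))+\Lambda_{\tau,c}(Q)+\gamma\ \le\ z[c]\ \le\ \Lambda_{\tau,c}(Q)+\Lambda_{\tau,c}(\xi(t+1)).
\]
This is the gate inequality.

\smallskip\noindent\textit{\textbf{Statement 2.}}
Single sites are row-clear cells, so Lemma~\ref{lem:local}.1 shows that the offsets $P+\xi(t)$ are attained. The last offset is attained by a constant function. The same lemma and~\eqref{eq:signal} give $X_t\subseteq\cX$.

Fix $x\in X_t$, and call a gate \emph{critical} if $a(\Lambda_{\sigma,c}(P)-x[c])<2H$. We claim that at most one gate is critical. Let $\psi,\psi'$ be the values of $P-x$ at the left and right ends of the segment $\sigma$ of a critical gate. Both are at least $-L$, and a mean of them with weights at least $1/L$ is less than $2LH$. Hence, both are at most $L(2LH+L)\le3L^2H$, and
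\[
|\psi'-\psi|\le4L^2H=16L^4K^2<K^3/2.
\]
On the other hand, $\psi'-\psi=(\beta_1-\alpha_1)\big(K^3(\alpha_1+\beta_1)-x_1\big)$ with $\beta_1-\alpha_1\ge1$. The integer $\alpha_1+\beta_1$ is therefore at distance less than $1/2$ from $x_1/K^3$. Different gates have different values of $\alpha_1+\beta_1$, which proves the claim.

If no gate is critical, take $z=0\in Z_{t+1}$. Otherwise, take the point $z\in Z_{t+1}$ that Lemma~\ref{lem:local}.2 provides for $\xi(t+1)$ and the pair $(\tau,c)$ of the critical gate. Put $u=z-ax$. For the critical gate,
\[
u[c]\ge\Lambda_{\tau,c}(Q)+\Lambda_{\tau,c}(\xi(t+1))-a\Lambda_{\sigma,c}(P)-a\Lambda_{\sigma,c}(\xi(t))
\ge\Lambda_{\tau,c}(Q)-a\Lambda_{\sigma,c}(P)+\gamma .
\]
For every other gate, $z[c]\ge-H$ gives $u[c]\ge H-a\Lambda_{\sigma,c}(P)$, which suffices because $\Lambda_{\tau,c}(Q)+\gamma\le H$. Finally, every element of $\cX$ is at most $K^5$ on $\Omega$ and at least $-2K^5$ at the origin, so its maximum norm is at most $3K^5$. Since $x\in\cX$ and $z\in Z_{t+1}\subseteq\cX$, we get $\norm{u}_\infty\le6K^5\le K^6$. Thus $u\in\cU$.
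\end{proof}

\subsection{From a recurrence to a layout}\label{sec:wiring}
\begin{proof}[Proof of Theorem~\ref{thm:universal}]
We construct a layout whose signals encode the solutions of~\eqref{eq:rec}. Each variable feeds two shift registers, one for each sign, and each constraint is checked by a test that reads from these registers.

\smallskip\noindent\textit{\textbf{Part 1:} clauses.}
A \emph{literal} is an expression $g\eta_i(t+\nu)+\gamma$ with $\nu\in\{0,1\}$ and rational $g\ne0$ and $\gamma$. A \emph{clause} is a condition
\begin{equation}\label{eq:clause}
\min\{\ell_0+\ell_1+\ell_2,\ 2\ell_0+\ell_3\}\le0
\end{equation}
on four literals with different triples $(i,\nu,\operatorname{sign}g)$. We rewrite~\eqref{eq:rec} as a box constraint and clauses.

Suppose that an inequality has more than three variable terms. Let $v$ be the sum of two of them, and $b$ the sum of the absolute values of their coefficients. Replace $v$ by $b(2\zeta(t)-1)$, where $\zeta\in[0,1]$ is a new variable, and add the inequality $v\le b(2\zeta(t)-1)$. Solutions of the new system restrict to solutions of the old one. Conversely, solutions extend, with the same period, by imposing equality. Repeat until all inequalities have at most three variable terms.

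Next, add four variables with range $\{0\}$, so that constants can be written as literals. Each inequality now reads $\ell_0+\ell_1+\ell_2\le0$. It becomes a clause if $\ell_3$ is a constant so large that $2\ell_0+\ell_3>0$ for all values of the variables. The condition $\eta_i(t)\in\{0,1\}$ is the clause with $\ell_0=\ell_2=0$, $\ell_1=\eta_i(t)$, and $\ell_3=1-\eta_i(t)$.

Number the clauses by $j=1,\dots,J$, and denote their literals by $\ell_{j,l}(t)$. Let $C\ge1$ bound the absolute values of all literals for variables in $[0,1]$.

\smallskip\noindent\textit{\textbf{Part 2:} primary sites and links.}
For each variable $i$, take the \emph{register} sites
\[
r^+_{i,k}=o_i+(k+1,k),\qquad r^-_{i,k}=o_i-(k,k),\qquad k=0,\dots,2J.
\]
For each clause $j$, take a unit square with corners $q_{j,0}$, $q_{j,1}=q_{j,0}+(1,0)$, $q_{j,2}=q_{j,0}+(0,1)$, and $q_{j,3}=q_{j,0}+(1,1)$. Choose $o_i,q_{j,0}\in\Z^2$ so that no two of these groups share a row or a column.

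For each literal $\ell_{j,l}$, take a \emph{relay} site $v_{j,l}\in\Z^2$ in a row and a column of its own. Place it to the left of all registers if the literal has $g>0$, and to their right otherwise. Place it below square $j$ if $l\le1$, and above it otherwise. All these sites are called \emph{primary}.

A \emph{link} $s\to r$ with gain $g>0$ and offset $\gamma$ is meant to impose
\begin{equation}\label{eq:link}
\xi_r(t+1)\ge g\,\xi_s(t)+\gamma.
\end{equation}
We use the links $r^\pm_{i,k}\to r^\pm_{i,k+1}$ and $v_{j,l}\to q_{j,l}$, with gain $1$ and offset $0$. For each literal $\ell_{j,l}(t)=g\eta_i(t+\nu)+\gamma$, we also use the link $r^{\operatorname{sign}g}_{i,2j-\nu}\to v_{j,l}$, with gain $|g|$ and offset $\gamma$.

The \emph{crossing} of a link $s\to r$ is $c=(r_1,s_2)$. Its \emph{rays} are the open horizontal ray from $s$ through $c$ and the open vertical ray from $r$ through $c$. No ray contains a primary site, the horizontal rays are pairwise disjoint, and so are the vertical rays. Indeed, each site is entered at most once. Each register site feeds at most one relay, in the direction opposite to that of its register. The only sources that share a row are $r^-_{i,0}$ and $r^+_{i,0}$, and the only targets that share a column are corners of one square. In both cases, the rays point away from each other.

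\smallskip\noindent\textit{\textbf{Part 3:} gates, tests, and caps.}
For a link with gain $g$ and offset $\gamma$, choose a small rational $\mu>0$, and define two new sites $s',r'$ by
\[
c=g\mu\,s+(1-g\mu)\,s'=a\mu\,r+(1-a\mu)\,r'.
\]
They lie on the two rays, just beyond $c$. We choose the numbers $\mu$ one after another, subject to two requirements. First, $s'$ and $r'$ are within $1/8$ of $c$. Second, the abscissas of all points $s'$, of all midpoints of segments $[s,s']$, and of all midpoints of segments $[r^-_{i,0},r^+_{i,0}]$ are different. Each possible coincidence excludes at most one value of $\mu$, so polynomially many bits suffice. Let $\rho$ be the minimum of $1/8$ and a quarter of the least gap between these abscissas. Add a third site $s''$ on the horizontal ray, at distance $\rho$ beyond $s'$.

A \emph{balance} on a horizontal segment $\sigma$ with midpoint $c'$ is the gate $(\sigma,\sigma,c',0)$. The layout has
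\begin{itemize}
\item for each link, the gate $([s,s'],[r,r'],c,a\mu\gamma)$ and a balance on $[s',s'']$;
\item for each variable, a balance on $[r^-_{i,0},r^+_{i,0}]$;
\item for each clause, a test on its square at the point $q_{j,0}+(1/3,1/3)$;
\item the caps $\overline\eta_i$ at $r^+_{i,0}$, $-\underline\eta_i$ at $r^-_{i,0}$, $C$ at the other primary sites, and $0$ at all $s',s'',r'$.
\end{itemize}
The midpoint condition holds by the choice of $\mu$ and $\rho$. To check clearness, note that $s'$ and $s''$ have nonintegral abscissas within $1/4$ of the column of a target, while $r'$ has a nonintegral ordinate within $1/4$ of the row of a source. By the properties of the rays, the segments $[s,s']$, $[s',s'']$, and $[r,r']$ therefore contain no further sites. The projections of the segments $[s',s'']$ onto the first axis are disjoint and contain no integer, so these segments are column-clear. The columns of $r^\pm_{i,0}$ contain no target, so $[r^-_{i,0},r^+_{i,0}]$ is clear in both senses. The rows of a square contain no source, so the square is row-clear.

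\smallskip\noindent\textit{\textbf{Part 4:} signals and solutions.}
Let $\xi$ be a signal. The sum $\Sigma(t)$ of its values at the ends of a balance is bounded and satisfies $\Sigma(t)\ge a^k\Sigma(t-k)$ for all $k\geq0$. Hence, $\Sigma(t)\ge0$. In view of the caps, $\xi_{s'}=\xi_{s''}=0$ and $\xi_{r'}\le0$ for every link, so its gate implies~\eqref{eq:link}.

Define $\eta_i(t)=\xi_{r^+_{i,0}}(t)$. The balance gives $\xi_{r^-_{i,0}}(t)\ge-\eta_i(t)$, and the caps give $\underline\eta_i\le\eta_i(t)\le\overline\eta_i$. Following the links,
\begin{equation}\label{eq:propagate}
\xi_{r^\pm_{i,k}}(t+k)\ge\pm\eta_i(t),\qquad
\xi_{v_{j,l}}(t+2j+1)\ge\ell_{j,l}(t),\qquad
\xi_{q_{j,l}}(t+2j+2)\ge\ell_{j,l}(t).
\end{equation}
The possible weights of a test point are $(\frac13+\lambda,\frac13-\lambda,\frac13-\lambda,\lambda)$ with $\lambda\in[0,\frac13]$. The test thus reads
\[
\min\{\xi_{q_{j,0}}+\xi_{q_{j,1}}+\xi_{q_{j,2}},\ 2\xi_{q_{j,0}}+\xi_{q_{j,3}}\}\le0.
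\]
Its left-hand side is nondecreasing in $\xi$, so~\eqref{eq:propagate} implies~\eqref{eq:clause}. Hence, $\eta$ is a solution.

Conversely, given a solution $\eta$, define $\xi$ by equality in~\eqref{eq:propagate} on the primary sites, and by zero elsewhere. All gates hold with equality, and the tests and caps are satisfied. This signal is bounded by $C$, and it is $T$-periodic if $\eta$ is.

It remains to apply Proposition~\ref{prop:realize} with some $L>C$, which can be chosen independently of $\cB$, and to let $\pi$ extract the entries $y_s-P(s)$ at the sites $s=r^+_{i,0}$ of the original variables. The layout has polynomially many sites, and all numbers, including a common denominator of the sites and the constants $L$ and $K$, have polynomially many bits.
\end{proof}

\subsection{Feasible periods}
A condition $(\eta(t),\eta(t+1))\in R_1\cup\dots\cup R_N$, with rational polytopes $R_k$, takes the form~\eqref{eq:rec} after adding one binary selector for each $k$~\cite{BM}. The selectors sum to one, and the inequalities of $R_k$ are relaxed by a large constant when its selector is zero. Periodic solutions have selectors of the same period. We use such unions freely below.

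\begin{corollary}\label{cor:periods}
The following hold for the plant~\eqref{eq:plant}.
\begin{enumerate}
\item There are rational $F,\cU,\cW$ and polytopes $\cX_\theta$, $\theta\in[0,1]$, differing in only two offsets, such that an $F$-tube exists for every $\theta$, while a $T$-periodic $F$-tube exists if and only if $T\theta\in\Z$.
\item For this $F$ and every $T\ge1$, there is a nonempty open set of data $(\Delta,\cX,\cU,\cW)$, containing data with the dynamics~\eqref{eq:plant}, on which the least period of an $F$-tube is $T$.
\item There are rational $F,\cX,\cU,\cW$ for which an $F$-tube exists but no periodic $F$-tube does.
\end{enumerate}
\end{corollary}
\begin{proof}
For Statement~1, apply Theorem~\ref{thm:universal} to
\[
\eta_1(t+1)=\eta_1(t)+\eta_2(t)-\eta_3(t),\qquad \eta_1\in[0,1],\quad \eta_2\in[\theta,\theta],\quad\eta_3\in\{0,1\}.
\]
Summing over a period gives $T\theta\in\Z$. Conversely, the fractional parts of $t\theta$ define a solution, which is $T$-periodic if $T\theta\in\Z$.

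For Statement~2, take $\theta=1/T$. By Lemma~\ref{lem:compact}, these data have an open neighborhood in which no $F$-tube has a period below $T$. For a small $\epsilon>0$, this neighborhood contains the relaxed data with the sets $\cX_\theta\oplus\epsilon\mathbb B$, $\cU\oplus\epsilon\mathbb B$, and $(1-\epsilon)\cW$. All data $(\Delta',\cX',\cU',\cW')$ close enough to the relaxed ones satisfy $\cX'\supseteq\cX_\theta$ and $\cU'\supseteq\cU$, by convexity. Since $0$ is interior to $\cW$, they also satisfy
\[
(Ax-ax)+(Bu-u)+\cW'\subseteq\cW\qquad\text{for all }(A,B)\in\Delta',\ x\in\cX_\theta,\ u\in\cU.
\]
The original $T$-periodic tube thus remains feasible, with the same inputs.

For Statement~3, use the following variant of the map in~\cite{Kari}:
\begin{equation}\label{eq:clock}
\vartheta(t+1)\in\{2\vartheta(t),\ \vartheta(t)/3\},\qquad\vartheta(t)\in[1/6,1].
\end{equation}
Doubling on $[1/6,1/2)$ and dividing by three on $[1/2,1)$ is a bijection of $[1/6,1)$, so solutions exist. None is periodic, since $2^i\neq3^j$ for $i+j>0$.
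\end{proof}

\begin{remark}
Statement~1 has an economic reading. Replace the state constraint by a large box, and charge the time-invariant stage cost $\max_{x\in X_t}\operatorname{dist}(x,\cX_\theta)$. By Lemma~\ref{lem:compact}, the optimal cost over $T$-periodic $F$-tubes vanishes exactly when $T\theta\in\Z$. For $\theta=1/T<1$, periodic operation thus strictly outperforms every RCI $F$-polytope, although the plant is linear and time-invariant and the cost is the worst case of a convex function.
\end{remark}

\begin{remark}\label{rem:margin}
Statement~3, unlike Statement~2, cannot hold with a margin. Suppose that an $F$-tube exists for the disturbance set $\cW\oplus\epsilon\mathbb B$. By compactness, $X_{t'}\subseteq X_t\oplus\epsilon\mathbb B$ for some $t<t'$. Then $X_t\in\cF(X_{t'-1})$ for the set $\cW$, which closes a periodic tube.
\end{remark}

\subsection{Computational aspects}
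We finally answer (iii).

\begin{theorem}\label{thm:complexity}
Consider the plant~\eqref{eq:plant}, with a rational facet matrix $F$ and rational polytopes $\cX,\cU,\cW$ as input.
\begin{enumerate}
\item For each fixed $T\ge1$, the existence of a $T$-periodic $F$-tube is NP-complete.
\item If $T$ is part of the input and written in binary, this problem is NEXP-complete.
\item The existence of a periodic $F$-tube is complete for the recursively enumerable problems, and hence undecidable. This remains true for one fixed triple $(F,\cU,\cW)$, with only two offsets of $\cX$ as input, on instances that all admit an $F$-tube.
\item The existence of an $F$-tube is undecidable.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{\textbf{Part 1:} upper bounds and Statement 1.}
Let $d_k=\max_{w\in\cW}F_kw$. For each triple $I$ of linearly independent rows, put $x_{t,I}=F_I^{-1}y_I(t)$. The vertices of $X(y(t))$ are those $x_{t,I}$ that satisfy $Fx_{t,I}\le y(t)$. By convexity, it suffices to find inputs at the vertices~\cite{Gutman}. A $T$-periodic $F$-tube therefore exists if and only if there are $y(t)$ and $u_{t,I}$, with $t$ taken modulo $T$, such that each $t$ has some $I$ with $Fx_{t,I}\le y(t)$, and such that for all $t$ and $I$,
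\[
Fx_{t,I}\le y(t)\quad\Longrightarrow\quad x_{t,I}\in\cX,\quad u_{t,I}\in\cU,\quad F(ax_{t,I}+u_{t,I})+d\le y(t+1).
\]
This is a Boolean combination of linear inequalities, of size polynomial in $T$ and in the input. It can be decided by guessing the truth values of the inequalities and solving a linear program. This gives membership in NP and in NEXP, and enumerating $T$ gives recursive enumerability. NP-hardness follows from Theorem~\ref{thm:universal} with $G_1=0$ and all variables binary, which is $0$--$1$ linear feasibility.

\smallskip\noindent\textit{\textbf{Part 2:} stacks.}
As in~\cite{SS}, encode a finite or infinite stack $b_1b_2\dots$ over $\{1,\dots,k\}$ by $\zeta=\sum_j(2b_j-1)(2k)^{-j}\in[0,1]$. Pushing $b$ is the relation $\zeta^+=(\zeta+2b-1)/(2k)$ on $[0,1]^2$, and popping $b$ is its inverse. Popping $b$ is possible exactly when $\zeta\in[\frac{2b-1}{2k},\frac{2b}{2k}]$. These intervals are disjoint and do not contain the code $0$ of the empty stack. Encode control states by distinct rationals in $[0,1]$. The transition relation of a nondeterministic machine with two stacks then becomes a finite union of rational polytopes, which acts correctly on codes of configurations. Such machines simulate one-tape Turing machines with a constant slowdown.

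\smallskip\noindent\textit{\textbf{Part 3:} Statements 2 and 3.}
Fix such a machine. Add a variable with range $\{\theta\}$, where $\theta$ is the code of the input word, and a clock $\vartheta\in[1/6,1]$. We allow two kinds of steps.
\begin{itemize}
\item In an \emph{ordinary step}, the machine executes an instruction or idles, and the clock obeys~\eqref{eq:clock}.
\item A \emph{reset} is allowed only in the accepting control state. It leads to the initial control state, with stacks $(\theta,0)$ and clock $1$.
\end{itemize}
Idling forever is a solution. Since~\eqref{eq:clock} has no periodic solution, every periodic solution contains a reset, and the steps up to the next reset form an accepting computation on the input word. Conversely, an accepting computation can be padded by idle steps and closed by a reset. Hence, a $T$-periodic solution exists if and only if the machine accepts within $T-1$ steps.

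By Theorem~\ref{thm:universal}, the same holds for $F$-tubes, and $\theta$ enters only two offsets of $\cX$. A universal machine gives Statement~3. For Statement~2, take a machine that accepts a NEXP-complete language within $2^{p(N)}$ steps on words of length $N$, where $p$ is a polynomial, and set $T=2^{p(N)}+1$.

\smallskip\noindent\textit{\textbf{Part 4:} Statement 4.}
By Hooper's theorem~\cite{Hooper}, it is undecidable whether a deterministic one-tape Turing machine runs forever from some configuration, where the control state and the infinite tape content are arbitrary. Store the two halves of the tape as infinite stacks, as in~\cite{BBKT}, and allow only the moves of the machine, each of which consists of at most four pops and pushes. An infinite run gives a solution for $t\ge0$, and a limit of its shifts is a solution on $\Z$.

Conversely, decode any $\zeta\in[0,1]$ by popping for as long as possible, and by appending $111\dots$ if this process stops. Pushing $b$ onto $\zeta$ prepends $b$ to the decoded word, and popping removes it. Every solution therefore decodes to an infinite run. Theorem~\ref{thm:universal} completes the reduction.
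\end{proof}

Statement~1 with $T=1$ shows that it is NP-complete to decide whether a given $F$ has a configuration cone containing a feasible RCI polytope. Statement~3 shows that no computable function of the input length bounds the least feasible period. For $n_x\le2$ and polytopic data, in contrast, Theorem~\ref{thm:mono} reduces all four questions to one linear program.

\section{Illustrative Example}\label{sec:example}
The sets~\eqref{eq:data} have many facets and widely separated scales. The following example shows that a gap between periodic and stationary operation needs neither, and that it can persist however much the constraints are relaxed. Let $Rx=(-x_2,x_1,x_3)$ be the quarter turn about the third axis, and consider the single-input LDI with
\[
A_1=0.9R,\quad B_1=0,\qquad A_2x=0.9\,(x_3,x_3,0),\quad B_2=e_3,\qquad \cW=\{w\mid\norm{w}_1\le0.1\}.
\]
Let $F$ have the eight rows $(\pm1,\pm1,\pm1)$.

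\emph{A $2$-periodic $F$-tube exists for $\cX=[-1,1]^3$ and $\cU=[-1,1]$.}
Let $D$ be the tetrahedron whose vertices are the sign vectors with product $+1$. Both $D$ and $-D=RD$ are $F$-polytopes in $\cX$, and $\cW\subseteq0.1(\pm D)$. On $D$, apply $u=-0.9$. The first vertex system maps $D$ onto $0.9(-D)$. The second produces $0.9\,(x_3,x_3,-1)$, which lies on an edge of $0.9(-D)$. Hence, $-D\in\cF(D)$. In the same way, $u=0.9$ gives $D\in\cF(-D)$.

\emph{No RCI $F$-polytope exists, whatever $\cX$ and $\cU$ are.}
Suppose that $X=X(y)$ is one. From $0.9RX\subseteq X$ we get $0\in X$. Let $M=\max_{x\in X}|x_3|$, which is positive because $X$ contains a translate of $\cW$. Applying the second vertex system to a maximizer, with its input $u$, gives a point $v=(0.9x_3,0.9x_3,u)\in X$ with $|x_3|=M$. The first vertex system and convexity then give $0.9^3R^jv\in X$ for $j=0,\dots,3$. These are the four points
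\[
(\pm\rho,\pm\rho,b),\qquad \rho=0.9^4M,\quad b=0.9^3u.
\]
Consequently, $y_k\ge2\rho+F_{k3}b$ for every row $k$, so both points $(0,0,b\pm2\rho)$ belong to $X(y)$. This yields $M\ge2\rho=1.3122\,M$, a contradiction.

The Minkowski average of $D$ and $-D$ is RCI, but it is a cuboctahedron and needs six further normals.

\section{Conclusions}\label{sec:conclusions}
This paper studied periodic tubes with fixed facet normals and a free vertex configuration. The period is irrelevant to feasibility for all polytopic LDIs exactly when the facet matrix is monotypic. For a stable, decoupled plant with three states, suitable normals and polytopic sets make the tubes as expressive as bounded mixed-integer linear recurrences. Any period can then be necessary, and periodic feasibility is undecidable. The configuration constraint therefore separates a linear program from an undecidable problem.

These are worst-case statements about exact feasibility, and they do not say how often switching configurations helps in applications. Once a period and one configuration cone for each phase are fixed, the feasibility problem is convex again, so short schedules of cones are a possible alternative to enlarging $F$. It remains open how fast the least period can grow as the margin in Remark~\ref{rem:margin} tends to zero.

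\end{document}
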